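# PGO: Exactly Truthful Mechanisms from Samples for Arbitrary Outcome Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A mechanism fitted to samples is usually only approximately Bayesian incentive compatible (BIC). Known revenue-preserving reductions to exact BIC need either the power to exclude individual bidders or exact knowledge of the prior. We introduce pooled Groves with overrides (PGO), which needs neither. For $n$ bidders whose type spaces have covering number $K$, PGO turns a $\delta$-BIC mechanism on an arbitrary outcome space into an exactly BIC, ex post individually rational one. It uses $O(\delta^{-2}\log(nK/\delta))$ samples and loses $O(n^{3/2}\sqrt\delta)$ in revenue and in welfare. It follows that a nearly revenue-optimal, exactly BIC mechanism can be learned from polynomially many samples in the general model of Gonczarowski and Weinberg, including public decisions and externalities. The loss $\sqrt\delta$ is necessary, and so are $\Omega(\log K)$ samples for any transformation that, like PGO, is truthful under every prior. The results concern sample complexity rather than running time, and the samples must be hidden from the bidders.

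## 1 Introduction

A mechanism learned from past bids can reward small lies even when its revenue is nearly optimal. Suppose a town must choose one site for a shared facility and collect contributions, knowing only a sample of its residents' preferences. Sampling error perturbs every incentive constraint. An auctioneer can repair such errors by occasionally giving a bidder nothing. The town cannot, because whichever site it chooses is chosen for everyone.

Gonczarowski and Weinberg (2018) learn approximately BIC mechanisms for arbitrary outcome spaces from polynomially many samples. Their Open Problem 1 asks whether polynomially many samples also suffice to make such a mechanism exactly BIC. Cai, Oikonomou, Velegkas and Zhao (2021) give two transformations to exact BIC. The first works from samples, but it needs a downward-closed outcome space and a sample size polynomial in the number of types. The second handles arbitrary outcomes, but it needs the exact prior, and its loss grows linearly with the number of types. Neither covers arbitrary outcomes with sample access, at any sample size.

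PGO covers that case with logarithmically many samples. It hides each report among samples from the same bidder's distribution and runs a Groves mechanism on the resulting table. Exchangeability then gives exact incentives whatever the prior is. The difficulty is participation. A rare type may accept only outcomes that others dislike, and subsidizing that type forces a subsidy to every type that can imitate it.

Two devices remove this difficulty. First, a small fraction of table entries may *override* the allocation and impose a lottery on everyone. The effect of an override on the other bidders is a plain average of their values, so it can be estimated and offset. Second, the samples are thinned at a common random rate. The bidders' total excess utility then becomes the derivative of a nearly constant function of that rate, and is small on average.

There are four contributions. Theorem 1 gives the mechanism's guarantees. Theorem 2 derives the transformation for arbitrary outcome spaces. Theorem 3 learns a nearly optimal, exactly BIC mechanism under product priors. Propositions 4 and 5 give lower bounds on the sample size and the loss. We make no claim about dominant-strategy truthfulness or efficient computation.

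## 2 Related Work

### 2.1 From approximate to exact incentives

Matching-based reductions were introduced for welfare by Hartline, Kleinberg and Malekian (2011) and Bei and Huang (2011). Daskalakis and Weinberg (2012) and Rubinstein and Weinberg (2015) adapted them to revenue by discounting prices and excluding unmatched bidders. Dughmi, Hartline, Kleinberg and Niazadeh (2017) used Bernoulli factories to run the matching without exact interim values.

The closest work is that of Cai et al. (2021). Conitzer, Feng, Parkes and Sodomka (2021) give a transformation that loses no welfare when interim quantities are known exactly. The transformations of Cai et al. run in polynomial time and only query the input mechanism. PGO also uses a description of the outcomes, the type spaces and the valuations, as is standard when learning auctions. Table 1 compares the guarantees.

| Method | Outcome space | Access to the prior | Revenue loss |
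|---|---|---|---|
| Rubinstein–Weinberg | downward closed | samples and exact interim values | $O(n\sqrt\delta)$ |
| Cai et al., first | downward closed | $\mathrm{poly}(nK,1/\delta)$ samples | $O(n\sqrt\delta)$ |
| Cai et al., second | arbitrary | exact probabilities | $O(nK\delta)$ |
| Conitzer et al. | arbitrary | exact probabilities and interim values | $O(nK\delta)$ |
| PGO | arbitrary | $O(\delta^{-2}\log(nK/\delta))$ samples | $O(n^{3/2}\sqrt\delta)$ |

*Table 1: Transformations from $\delta$-BIC to BIC, with at most $K$ types per bidder and values in $[0,1]$. Running times are not compared.*

### 2.2 Learning mechanisms and borrowed tools

Brustle, Cai and Daskalakis (2020) learn approximately BIC mechanisms by first learning the prior in a weak metric. Theorem 3 follows that pattern.

Placing a real observation among samples and treating all of them alike underlies full conformal prediction (Vovk, Gammerman and Shafer, 2005), the replicas of Hartline et al., and the signaling schemes of Dughmi and Xu (2016). Our payments are those of Groves (1973), normalized at the worst-off type as in Krishna and Perry (1998). Charging a fixed share of realized value to obtain ex post individual rationality is standard (see Daskalakis and Weinberg, 2012). The thinning identity is a form of the Margulis–Russo formula (Russo, 1981). The new ingredients are the override plans and the use of thinning to bound utilities.

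## 3 Setting and Assumptions

There are $n$ risk-neutral bidders with quasilinear utilities and a finite set $O$ of outcomes. No structure is imposed on $O$, and no bound depends on its size. Bidder $i$ has a compact metric type space $T_i$ and a continuous valuation $v_i:T_i\times O\to[0,1]$, extended linearly to lotteries in $\Delta(O)$. Nets of $T_i$ are taken in the distance
$$d_i(t,t')=\max_{o\in O}|v_i(t,o)-v_i(t',o)|.$$
Types are drawn from a prior $D=D_1\times\dots\times D_n$.

A mechanism maps reports, possibly at random, to an outcome and to payments in $[0,1]$. Let $x_i(s)\in\Delta(O)$ and $p_i(s)$ be the outcome distribution and the expected payment when bidder $i$ reports $s$ and the others are truthful. Put $w_i(t)=v_i(t,x_i(t))-p_i(t)$. The mechanism is **$\delta$-valid** for $D$ if
$$w_i(t)\ge v_i(t,x_i(s))-p_i(s)-\delta\quad\text{and}\quad w_i(t)\ge-\delta\qquad\text{for all }i\text{ and }s,t\in T_i .$$
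Thus $0$-valid means BIC and interim individually rational (IR). A mechanism is **ex post IR** if no bidder ever pays more than her reported value for the realized outcome. Revenue and welfare are
$$\mathrm{Rev}=\sum_i\mathbb E\,p_i(t_i),\qquad \mathrm{Wel}=\sum_i\mathbb E\,v_i(t_i,x_i(t_i)).$$

Let $\mathrm{OPT}(D)$ be the supremum of revenue over $0$-valid mechanisms. Allowing arbitrary real payments would not increase it. Indeed, one can charge interim payments and, if their infimum is negative, raise them all until it is zero. BIC and $v_i\ge0$ then give IR, which forces $p_i\le1$.

**Assumption (known environment, sealed samples).** The seller knows $O$, the $T_i$ and the $v_i$, and accesses $D$ only through independent sample profiles. Bidders see neither the samples nor the seller's coins before reporting, so $x_i$ and $p_i$ average over both.

The sample-based reductions in Section 2.1 treat samples in the same way. Throughout, $C$ and $O(\cdot)$ involve only universal constants.

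## 4 Pooled Groves with Overrides

### 4.1 Menus and certificates

PGO takes as input a revenue target $R\in[0,n]$ and, for each bidder, a finite nonempty **menu** $Z_i\subset\Delta(O)\times[0,1]$ of lotteries with prices. Define
$$u_i(t)=\max_{(z,p)\in Z_i}\{v_i(t,z)-p\},\qquad c_i(x)=\max_{t\in T_i}\{v_i(t,x)-u_i(t)\},\qquad U=\sum_i\mathbb E_{D_i}u_i .$$
The function $u_i$ is $1$-Lipschitz in $d_i$ with values in $[-1,1]$. The function $c_i$ is convex with values in $[-1,2]$. For all $t$ and $x$,
$$v_i(t,x)-c_i(x)\le u_i(t).\tag{1}$$

Call $(Z,R)$ a **$\delta$-certificate** for $D$ if $u_i\ge-\delta$ on every $T_i$ and some allocation rule $a:\prod_iT_i\to\Delta(O)$, with interim lotteries $x_i$ under $D$, satisfies
$$\mathrm{Wel}(a)-\max\Big\{R,\ \sum_i\mathbb E\,c_i(x_i(t_i))\Big\}\ \ge\ U-n\delta.\tag{2}$$
The seller does not need to know $a$.

### 4.2 The mechanism

Fix $\delta>0$. Suppose each $T_i$ has a $\delta$-net with at most $K$ points and each menu has at most $K$ entries. Set
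$$N=\lceil\delta^{-2}\log(4nK)\rceil,\qquad \lambda=\sqrt{\delta/n},\qquad L=\lceil(1-\lambda)(N+1)\rceil .$$
If $n\delta>1/4$, PGO chooses a fixed outcome and charges nothing. Assume below that $n\delta\le1/4$.

**Pilot estimates.** Draw $N$ sample profiles. For each bidder $j$ and each lottery $z$ in any menu, let $\hat h_j(z)$ be the sample mean of $v_j(t_j,z)-u_j(t_j)$.

**Tables and plans.** A table $A$ has nonempty rows $A_1,\dots,A_n$ of slots, and each slot $k\in A_i$ holds a type $t_k\in T_i$. Write $\langle f\rangle_{A_i}$ for the average of $f$ over the types in row $i$, and $A-k$ for the table with slot $k$ deleted.

A plan assigns a lottery to each choice of one slot per row. Its lottery $x_k$ for slot $k$ is the average over the choices that contain $k$. The permitted plans and their costs are defined recursively.

- A **terminal plan** is any such assignment. Its cost is
$$\max\Big\{R,\ \sum_i\frac1{|A_i|}\sum_{k\in A_i}c_i(x_k)\Big\}.$$
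- An **override plan** consists of a slot $k$ in a row with $|A_i|>L$, an entry $(z,p)\in Z_i$, and a permitted plan $\pi'$ for $A-k$. It assigns $z$ to every choice containing $k$ and otherwise follows $\pi'$. Its cost is
$$\frac1{|A_i|}\Big(p+\sum_{j\ne i}\hat h_j(z)\Big)+\Big(1-\frac1{|A_i|}\Big)\mathrm{cost}(\pi').$$

Neither the permitted plans nor their costs depend on the types in the table. The value of a plan and the optimal value are
$$V_A(\pi)=\sum_i\frac1{|A_i|}\sum_{k\in A_i}v_i(t_k,x_k)-\mathrm{cost}(\pi),\qquad F(A)=\max_\pi V_A(\pi).$$
The plans form a finite union of compact polytopes on which $V_A$ is continuous. Ties are broken lexicographically.

**Execution.** Given reports $s_1,\dots,s_n$:

1. Draw $N$ fresh sample profiles and a number $\rho$ uniformly from $[1-\lambda/4,1]$. Keep each of the $nN$ sampled types independently with probability $\rho$.
2. Form row $i$ from the kept samples of bidder $i$, inserting $s_i$ at a uniformly random position $k_i$.
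3. Choose an optimal plan as a function of the table and the pilot estimates alone. Draw the outcome $o$ from the lottery it assigns to $(k_1,\dots,k_n)$.
4. Let $A^{i\to s}$ be the table with $s$ written in slot $k_i$, and put
$$Q_i=|A_i|\Big(F(A)-\min_{s\in T_i}F(A^{i\to s})\Big).$$
Charge bidder $i$ the amount $\big(1-Q_i/v_i(s_i,x_{k_i})\big)\,v_i(s_i,o)$, or zero if the denominator vanishes.

**Theorem 1 (PGO guarantees).** *PGO uses at most $2N$ sample profiles.*

*(a) For every input $(Z,R)$ and every prior, it is exactly BIC and ex post IR, with nonnegative payments.*

*(b) If $(Z,R)$ is a $\delta$-certificate for $D$, then*
$$\mathrm{Rev}\ge R-Cn^{3/2}\sqrt\delta,\qquad \mathrm{Wel}\ge R+U-Cn^{3/2}\sqrt\delta .$$

An inaccurate input can therefore reduce revenue and welfare, but it cannot damage incentives.

### 4.3 Transformation and learning

An approximately valid mechanism supplies a certificate once its interim lotteries and prices have been estimated on a net.

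**Theorem 2 (Transformation from samples).** *Let $\delta\in(0,1/2)$, and suppose each $T_i$ has a $\delta$-net with at most $K$ points. From any mechanism $M$ one can construct a mechanism $M'$ that uses $O(\delta^{-2}\log(nK/\delta))$ sample profiles and is exactly BIC and ex post IR for every prior. Whenever $M$ is $\delta$-valid for the prior,*
$$\mathrm{Rev}(M')\ge\mathrm{Rev}(M)-Cn^{3/2}\sqrt\delta,\qquad \mathrm{Wel}(M')\ge\mathrm{Wel}(M)-Cn^{3/2}\sqrt\delta .$$

After rescaling types and values, the model of Gonczarowski and Weinberg is
$$T_i=[0,1]^m,\qquad |v_i(t,o)-v_i(t',o)|\le\|t-t'\|_1/m .\tag{3}$$
Here one can take $K=\lceil1/\delta\rceil^m$, so Theorem 2 uses $O(m\delta^{-2}\log(n/\delta))$ samples. With sealed samples, this answers their Open Problem 1 for arbitrary outcome spaces. It does not require the coordinates of a type to be independent. When they are independent, no input mechanism is needed.

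**Theorem 3 (Learning under product priors).** *Assume (3) and let $\varepsilon\in(0,1/2)$. There is a mechanism using*
$$O\big(n^2m\,\varepsilon^{-4}\log(n/\varepsilon)\big)$$
*sample profiles that is exactly BIC and ex post IR for every prior. Its expected revenue is at least $\mathrm{OPT}(D)-\varepsilon n$ whenever all $nm$ coordinates are independent. This holds also when $O$ is infinite.*

### 4.4 Lower bounds

**Proposition 4 (Logarithmically many samples are necessary).** *For every $N\ge1$ there are a two-bidder environment with $|T_1|,|T_2|\le2^{57N}$ and a mechanism $M$ with the following property. If $M'$ uses $N$ sample profiles and is $0$-valid for every prior, then $\mathrm{Rev}(M')\le\mathrm{Rev}(M)-1/16$ under some prior for which $M$ is $0$-valid.*

For two bidders and a small constant $\delta$, the guarantee of Theorem 2 thus has worst-case sample complexity $\Theta(\log K)$.

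The exponent of $\delta$ in the loss is also optimal. Balseiro, Besbes and Castro (2024) study the gains from approximate incentives in detail, and we include an elementary instance for completeness.

**Proposition 5 (Square-root loss is necessary).** *There is a one-bidder, one-item prior $D$ such that, for every $\delta\in(0,1/4]$, some $\delta$-valid mechanism earns at least $\mathrm{OPT}(D)+\sqrt\delta/6$.*

## Limitations

PGO optimizes over exponentially large plans, and we give no efficient implementation. Its exact incentives rely on sealed samples drawn from the bidders' own distributions. The input to Theorem 2 must be $\delta$-valid on the known type spaces, and validity on an unknown support is not enough for our proof. The factor $n^{3/2}$ exceeds the factor $n$ available for downward-closed outcomes, and we do not know whether the difference is necessary. The powers of $n$ and $\varepsilon$ in Theorem 3 are not claimed to be optimal. Proposition 4 applies only to transformations that are truthful under every prior.

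## Ethical Considerations

Bidders cannot check sealed samples before bidding, so a deployment would need a commitment or audit procedure. Outcomes and payments may reveal information about the people whose types were sampled, and PGO offers no privacy guarantee.

## References

- S. Balseiro, O. Besbes and F. Castro. 2024. Mechanism design under approximate incentive compatibility. *Operations Research*.
- X. Bei and Z. Huang. 2011. Bayesian incentive compatibility via fractional assignments. *SODA*.
- J. Brustle, Y. Cai and C. Daskalakis. 2020. Multi-item mechanisms without item-independence: Learnability via robustness. *EC*. arXiv:1911.02146.
- Y. Cai, A. Oikonomou, G. Velegkas and M. Zhao. 2021. An efficient ε-BIC to BIC transformation and its application to black-box reduction in revenue maximization. *SODA*. arXiv:1911.10172.
- V. Conitzer, Z. Feng, D. Parkes and E. Sodomka. 2021. Welfare-preserving ε-BIC to BIC transformation with negligible revenue loss. *WINE*. arXiv:2007.09579.
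- C. Daskalakis and S. M. Weinberg. 2012. Symmetries and optimal multi-dimensional mechanism design. *EC*.
- S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. 2017. Bernoulli factories and black-box reductions in mechanism design. *STOC*.
- S. Dughmi and H. Xu. 2016. Algorithmic Bayesian persuasion. *STOC*.
- Y. Gonczarowski and S. M. Weinberg. 2018. The sample complexity of up-to-ε multi-dimensional revenue maximization. *FOCS*. arXiv:1808.02458.
- T. Groves. 1973. Incentives in teams. *Econometrica*.
- J. Hartline, R. Kleinberg and A. Malekian. 2011. Bayesian incentive compatibility via matchings. *SODA*.
- W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *JASA*.
- V. Krishna and M. Perry. 1998. Efficient mechanism design. Working paper.
- P. Massart. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*.
- R. Myerson. 1981. Optimal auction design. *Mathematics of Operations Research*.
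- A. Rubinstein and S. M. Weinberg. 2015. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. *EC*.
- L. Russo. 1981. On the critical percolation probabilities. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*.
- V. Vovk, A. Gammerman and G. Shafer. 2005. *Algorithmic Learning in a Random World*. Springer.

## Appendix A: Proofs

We use a standard consequence of Hoeffding's lemma. If each of $Y_1,\dots,Y_J$ is an average of at least $q$ i.i.d. variables lying in an interval of length $b$, then
$$\mathbb E\max_{j\le J}|Y_j-\mathbb EY_j|\le b\sqrt{\log(2J)/(2q)} .\tag{4}$$

### A.1 Proof of Theorem 1

If $n\delta>1/4$, both parts are immediate for $C\ge4$, since $R\le n$ and $R+U\le2n$. Assume $n\delta\le1/4$. Then
$$2N^{-1/2}\le2\delta\le\lambda\le\tfrac12,\qquad n\le\sqrt N,\qquad n\lambda\le\tfrac12,\qquad L\ge N/2 .\tag{5}$$

**Step 1: incentives.** Fix bidder $i$ and let $k=k_i$. Costs do not depend on types, so for every plan $\pi$ and every $t\in T_i$,
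$$V_{A^{i\to t}}(\pi)=V_A(\pi)+\frac{v_i(t,x_k)-v_i(s_i,x_k)}{|A_i|}.\tag{6}$$
Apply this to the chosen plan. Since $v_i\ge0$, we get $F(A^{i\to t})\ge F(A)-v_i(s_i,x_k)/|A_i|$ for every $t$. Also $A^{i\to s_i}=A$. Hence
$$0\le Q_i\le v_i(s_i,x_k),$$
and the payment lies in $[0,v_i(s_i,o)]$. This proves ex post IR.

Suppose the other bidders are truthful. Condition on the pilot, the row sizes, the position $k$, the other entries of row $i$, and the complete ordered rows $j\ne i$. The law of this information does not depend on $s_i$, and together with $s_i$ it determines the chosen plan $\pi$.

Given its size, row $j\neq i$ is an i.i.d. sequence from $D_j$ whatever $k_j$ is. The positions $k_j$, $j\ne i$, are therefore still independent and uniform under the conditioning. So the outcome has conditional law $x_k$, and the conditional expected payment is $v_i(s_i,x_k)-Q_i$. By (6), a bidder of true type $t$ has conditional expected utility
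$$v_i(t,x_k)-v_i(s_i,x_k)+Q_i=|A_i|\Big(V_{A^{i\to t}}(\pi)-\min_sF(A^{i\to s})\Big).$$
The minimum does not depend on her report. The first term is at most $F(A^{i\to t})$, with equality when she reports $t$. This proves (a). It also shows that a truthful bidder has expected utility $\mathbb EQ_i$.

**Step 2: an upper bound on the optimal value.** From now on all bidders are truthful and $(Z,R)$ is a $\delta$-certificate. Define
$$\bar u(A)=\sum_j\langle u_j\rangle_{A_j},\qquad G(A)=F(A)-\bar u(A),$$
$$\mathcal E(A)=\sum_j\max_z\big|\langle v_j(\cdot,z)-u_j\rangle_{A_j}-\hat h_j(z)\big|,$$
where $z$ ranges over the at most $nK$ menu lotteries. Every cost lies in $[-n,2n]$, so $|G|\le3n$.

For $k\in A_i$ with $|A_i|\ge2$,
$$|A_i|\,\bar u(A)=u_i(t_k)+\sum_{j\ne i}\langle u_j\rangle_{A_j}+(|A_i|-1)\,\bar u(A-k).\tag{7}$$
For an override plan $\pi=(k,(z,p),\pi')$, conditioning on whether slot $k$ is drawn gives
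$$|A_i|\,V_A(\pi)=v_i(t_k,z)-p+\sum_{j\ne i}\big(\langle v_j(\cdot,z)\rangle_{A_j}-\hat h_j(z)\big)+(|A_i|-1)\,V_{A-k}(\pi').\tag{8}$$

Subtract (7) from (8) and unroll the recursion for an arbitrary plan $\pi$. This writes $V_A(\pi)-\bar u(A)$ as a convex combination of one term for each override and one terminal term. The terminal term is at most zero by (1). An override made in a subtable $A'$ contributes
$$\big[v_i(t_k,z)-p-u_i(t_k)\big]+\sum_{j\ne i}\big[\langle v_j(\cdot,z)-u_j\rangle_{A'_j}-\hat h_j(z)\big].$$
The first bracket is at most zero.

Rows have at most $N+1$ slots, and overrides never reduce a row below $L$ slots. So at most a fraction $\lambda$ of any row is deleted. Since $v_j(\cdot,z)-u_j$ takes values in $[-1,2]$, the deletions move its row average by at most $3\lambda$. Each override term is thus at most $\mathcal E(A)+3n\lambda$.

If $A''$ is the final subtable, the override terms have total weight
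$$1-\prod_j\frac{|A''_j|}{|A_j|}\le n\lambda .$$
Using $n\lambda\le1$ and $n^2\lambda^2=n\delta$, we obtain
$$G(A)\le\mathcal E(A)+3n\delta.\tag{9}$$

The cost of a plan unrolls with the same weights. Its terminal part is at least $R$, each override part is at least $-n$, and $R\le n$. Hence every plan satisfies
$$\mathrm{cost}(\pi)\ge R-2n^2\lambda.\tag{10}$$

**Step 3: a matching lower bound in expectation.** Let $r_i=|A_i|-1$ be the number of kept samples in row $i$. Given $r=(r_1,\dots,r_n)$, all entries of the table are independent, and those in row $i$ have law $D_i$. Put
$$g(r)=\mathbb E[G(A)\mid r],$$
where the expectation includes the pilot. This function does not depend on $\rho$.

Call $r$ *regular* if every $r_i\ge L$. For regular $r$, apply (4) to each row and to the pilot to get
$$\mathbb E[\mathcal E(A)\mid r]\le6n\delta.\tag{11}$$

Fix a regular $r$. Let $a$ be the rule in (2), and consider the terminal plan that applies $a$ to the types in the chosen slots. The welfare term of its value has expectation $\mathrm{Wel}(a)$. To bound its cost, write
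$$\|x-x'\|_i=\max_t|v_i(t,x)-v_i(t,x')|.$$
The function $c_i$ is $1$-Lipschitz in this seminorm.

Fix $k\in A_i$ and let $q=\lceil N/2\rceil$. Independently in every other row, choose a uniformly random ordered list of $q$ distinct slots. Let $\tilde x$ be the average of $a$ over the $q$ profiles formed by $t_k$ and corresponding entries of these lists. Given the table, $\tilde x$ has mean $x_k$. Given $t_k$ and the positions of the lists, it is an average of $q$ i.i.d. lotteries with mean $x_i(t_k)$. This is the averaging argument of Hoeffding (1963). Jensen's inequality, the $\delta$-net and (4) give
$$\mathbb E\|x_k-x_i(t_k)\|_i\le\mathbb E\|\tilde x-x_i(t_k)\|_i\le2\delta+\sqrt{\log(2K)/N}\le3\delta .$$

The row average of $c_i(x_i(t_k))$ has standard deviation at most $\frac32\sqrt{2/N}\le3\delta$. The map $y\mapsto\max\{R,y\}$ is $1$-Lipschitz. So the expected cost of this plan is at most
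$$\max\Big\{R,\sum_i\mathbb E\,c_i(x_i(t_i))\Big\}+6n\delta .$$
By (2), $\mathbb E[F(A)\mid r]\ge U-7n\delta$. Also $\mathbb E[\bar u(A)\mid r]=U$. Together with (9) and (11), this gives
$$|g(r)|\le9n\delta\qquad\text{for regular }r.\tag{12}$$

**Step 4: utilities are discrete derivatives.** Let $r$ be regular, so that $|A_i|>L$, and let $k=k_i$. For any $s\in T_i$, consider the following plan for $A^{i\to s}$: slot $k$ overrides with the menu entry attaining $u_i(s)$, and an optimal plan for $A-k$ follows. By (8) and $u_i(s)\ge-\delta$,
$$|A_i|\,F(A^{i\to s})\ge-\delta+\sum_{j\ne i}\langle u_j\rangle_{A_j}-\mathcal E(A)+r_i\,F(A-k).$$
The right side does not depend on $s$. Substituting it into the definition of $Q_i$ and using (7),
$$Q_i\le u_i(t_k)+\delta+\mathcal E(A)+(r_i+1)\,G(A)-r_i\,G(A-k).$$

Let $e_i$ be the $i$th unit vector. Given $r$, the table $A-k$ is an independent-entry table with one fewer slot in row $i$, so $\mathbb E[G(A-k)\mid r]=g(r-e_i)$. Define
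$$\nabla_i(r)=r_i\big(g(r)-g(r-e_i)\big),$$
with $\nabla_i(r)=0$ when $r_i=0$. For regular $r$ we have shown
$$\mathbb E[Q_i\mid r]\le\mathbb E_{D_i}u_i+7n\delta+g(r)+\nabla_i(r).\tag{13}$$
For irregular $r$, (13) holds after adding $O(nN)$ to its right side, because $Q_i\le1$ and $|g|\le3n$.

**Step 5: averaging over the thinning rate.** Given $\rho$, the $r_i$ are independent $\mathrm{Bin}(N,\rho)$ variables. If $r_i<L$, then
$$N-r_i>\lambda(N+1)-1\ge\lambda N/2 .$$
The variable $N-r_i$ is stochastically dominated by $\mathrm{Bin}(N,\lambda/4)$. By a Chernoff bound and (5), for every $\rho\in[1-\lambda/4,1]$ the probability that $r$ is irregular is at most
$$\beta:=ne^{-\lambda N/12}\le ne^{-\sqrt N/6}.$$
Using (5) again,
$$n^2N\beta\le N^{5/2}e^{-\sqrt N/6}=O(N^{-1/2})=O(\delta).\tag{14}$$

Let $\Gamma(\rho)=\mathbb E[g(r)\mid\rho]$, which is a polynomial in $\rho$. By (12) and (14), $|\Gamma|=O(n\delta)$ on $[1-\lambda/4,1]$.

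For $Y\sim\mathrm{Bin}(N,\rho)$, $Y'\sim\mathrm{Bin}(N-1,\rho)$ and any function $f$,
$$\mathbb E\big[Y(f(Y)-f(Y-1))\big]=N\rho\,\mathbb E\big[f(Y'+1)-f(Y')\big]=\rho\,\frac{d}{d\rho}\mathbb Ef(Y).$$
Applying this in each coordinate gives $\sum_i\mathbb E[\nabla_i(r)\mid\rho]=\rho\,\Gamma'(\rho)$. Integration by parts yields
$$\sum_i\mathbb E\nabla_i(r)=\frac4\lambda\Big[\rho\,\Gamma(\rho)\Big]_{1-\lambda/4}^{1}-\mathbb E\,\Gamma(\rho)=O(n\delta/\lambda).$$
Sum (13) over bidders, using (14) for irregular $r$. Since $\lambda=\sqrt{\delta/n}$ and $n\delta\le1$,
$$\sum_i\mathbb EQ_i\le U+O(n^2\delta)+O(n\delta/\lambda)=U+O(n^{3/2}\sqrt\delta).\tag{15}$$

**Step 6: welfare and revenue.** Given the table and the pilot, all positions $k_i$ are independent and uniform. The conditional expected welfare is therefore $F(A)+\mathrm{cost}(\pi)$ for the chosen plan $\pi$. By (10),
$$\mathrm{Wel}\ge U+\mathbb E\,\Gamma(\rho)+R-2n^2\lambda\ge R+U-O(n^{3/2}\sqrt\delta).$$
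Finally, $\mathrm{Rev}=\mathrm{Wel}-\sum_i\mathbb EQ_i$, and (15) completes the proof. ∎

### A.2 Proof of Theorem 2

**Lemma 6.** *Let $M$ be $\delta$-valid for $D$, with interim rules $x_i,p_i$, and let $S_i$ be a finite $\delta$-net of $T_i$. Suppose $Z_i=\{(z_{i,s},p_{i,s}):s\in S_i\}$ and $R$ satisfy, for all $i$ and $s,t\in S_i$,*
$$|v_i(t,z_{i,s})-v_i(t,x_i(s))|\le\delta,\qquad|p_{i,s}-p_i(s)|\le\delta,\qquad|R-\mathrm{Rev}(M)|\le n\delta.\tag{16}$$
*Then $(Z,R)$ is an $11\delta$-certificate for $D$, and $R+U\ge\mathrm{Wel}(M)-6n\delta$.*

*Proof.* Fix $t\in T_i$. For every $s\in S_i$, passing to a net point near $t$ and back gives
$$v_i(t,z_{i,s})-p_{i,s}\le v_i(t,x_i(s))-p_i(s)+4\delta\le w_i(t)+5\delta .$$
If $s\in S_i$ is within $\delta$ of $t$, then
$$u_i(t)\ge w_i(s)-3\delta\ge v_i(s,x_i(t))-p_i(t)-4\delta\ge w_i(t)-5\delta .$$
Thus $|u_i-w_i|\le5\delta$ on $T_i$, and in particular $u_i\ge-6\delta$.

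By $\delta$-validity,
$$c_i(x_i(t))\le\sup_{t'}\{v_i(t',x_i(t))-w_i(t')\}+5\delta\le p_i(t)+6\delta .$$
Take $a$ to be the allocation rule of $M$. The maximum in (2) is at most $\mathrm{Rev}(M)+6n\delta$. Moreover, $\mathrm{Wel}(M)-\mathrm{Rev}(M)=\sum_i\mathbb Ew_i$ lies within $5n\delta$ of $U$. Both claims follow. ∎

To prove the theorem, draw $N_0=\lceil\delta^{-2}\log(6nK/\delta)\rceil$ profiles. For each $i$ and $s\in S_i$, run $M$ on these profiles with bidder $i$'s type replaced by $s$. Let $z_{i,s}$ be the empirical distribution of outcomes and $p_{i,s}$ the average payment of bidder $i$. Let $R$ be the average revenue of $M$ on the unmodified profiles.

By Hoeffding's inequality and a union bound, (16) fails with probability at most $6nK^2e^{-2N_0\delta^2}\le\delta$.

Let $M'$ run PGO on $(Z,R)$ with parameter $11\delta$ and fresh samples. Theorem 1(a) holds for every realization of $(Z,R)$, so $M'$ is exactly BIC and ex post IR for every prior. When $M$ is $\delta$-valid and (16) holds, Lemma 6 and Theorem 1(b) give both bounds. The failure event costs at most $n\delta$ in each, because revenue and welfare lie in $[0,n]$. ∎

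### A.3 Proof of Theorem 3

**Lemma 7.** *Suppose each pair $D_i,D_i'$ has a coupling with $\mathbb E\,d_i(t_i,t_i')\le\eta$. Then every $\delta$-certificate for $D$ is a $(\delta+2\eta)$-certificate for $D'$.*

*Proof.* Use the couplings independently across bidders. Given the rule $a$ in (2), define $a'(t')=\mathbb E[a(t)\mid t']$. Its interim lotteries under $D'$ are $x_i'(t_i')=\mathbb E[x_i(t_i)\mid t_i']$. Convexity gives $\mathbb E\,c_i(x_i'(t_i'))\le\mathbb E\,c_i(x_i(t_i))$. Linearity gives
$$\mathbb E\,v_i(t_i',x_i'(t_i'))=\mathbb E\,v_i(t_i',x_i(t_i))\ge\mathbb E\,v_i(t_i,x_i(t_i))-\eta .$$
Each $u_i$ is $1$-Lipschitz, so $U$ increases by at most $n\eta$. The condition $u_i\ge-\delta$ does not involve the prior. ∎

First let $O$ be finite. Set $\delta=c\,\varepsilon^2/n$ for a small universal constant $c$, and let $K=\lceil1/\delta\rceil^m$.

Fix a finite subset of $\Delta(O)\times[0,1]$ that approximates every pair to within $\delta$ in total variation and $\delta$ in price. A *candidate* is a pair $(Z,R)$ in which each menu has at most $K$ entries from this subset and $R\in[0,n]$ is a multiple of $n\delta$. There are finitely many candidates.

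Draw $\lceil\delta^{-2}\log(2nm/\delta)\rceil$ profiles, and let $\hat D$ be the product of the $nm$ empirical marginals. Among the candidates that are $13\delta$-certificates for $\hat D$, choose one with the largest $R$. If there is none, choose any candidate. Run PGO on it with parameter $15\delta$ and fresh samples. The total sample size is $O(m\delta^{-2}\log(n/\delta))$, which is the stated bound. Theorem 1(a) gives the incentive guarantees.

Now let $D$ have independent coordinates. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that an empirical distribution function of $q$ samples has uniform error above $\delta$ with probability at most $2e^{-2q\delta^2}$. So with probability at least $1-\delta$, all $nm$ errors are at most $\delta$. On this event, coordinatewise quantile coupling and (3) give couplings of $D_i$ and $\hat D_i$ with $\mathbb E\,d_i\le\delta$.

Let $M$ be any $\delta$-valid mechanism for $D$. Rounding its revenue, and its interim lotteries and prices on a net, gives a candidate satisfying (16). By Lemmas 6 and 7, this candidate is a $13\delta$-certificate for $\hat D$. The chosen candidate therefore has $R\ge\mathrm{Rev}(M)-n\delta$. By Lemma 7 again, it is a $15\delta$-certificate for $D$.

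Theorem 1(b), with an allowance of $n\delta$ for the failure event, now gives expected revenue at least
$$\mathrm{Rev}(M)-O(n^{3/2}\sqrt\delta)\ge\mathrm{Rev}(M)-\varepsilon n$$
when $c$ is small enough.

Finally, suppose $O$ is infinite. By (3) and the Arzelà–Ascoli theorem, there is a finite $O'\subset O$ such that every outcome has a substitute in $O'$ whose values differ by at most $\delta/2$ for all bidders and types. Substitution turns any $0$-valid mechanism into a $\delta$-valid mechanism on $O'$ with the same revenue. The preceding bound holds against every $\delta$-valid mechanism, so it suffices to run the construction on $O'$. ∎

### A.4 Proof of Proposition 4

**Environment.** Let $B=48N$ and $\ell=N+8$. Call a label $s\in\mathbb F_2^\ell$ *high* if its first bit is $1$, and *low* otherwise. Set
$$T_1=[B]\times\mathbb F_2^\ell,\qquad T_2=\mathbb F_2^\ell\times\mathbb F_2^B,\qquad O=T_1\cup\{\bot\}.$$
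Both type spaces have at most $2^{57N}$ elements. We call $b\in[B]$ a block.

A low type $(b,s)$ values outcome $(b,s)$ at $1/2$. A high type $(b,s)$ has value $1$ for $(b,s)$ and for every $(b,s')$ with $s'$ low. All other values, including all values of bidder 2, are zero.

For $\theta\in(\mathbb F_2^\ell)^B$, define a prior $D^\theta$ as follows. Bidder 1 has type $(b,\theta_b)$ with $b$ uniform. Bidder 2 has type $(a,y)$ with $a$ uniform and $y_b=a\cdot\theta_b$ for every block $b$.

**The mechanism $M$.** Say that reports $(b,s)$ and $(a,y)$ *match* if $y_b=a\cdot s$.

- A high report receives outcome $(b,s)$. It pays $3/4$ on a match and $1/4$ otherwise.
- A low report receives $(b,s)$ at price $1/2$ on a match. Otherwise it receives $\bot$ for free.
- Bidder 2 pays nothing.

Under $D^\theta$, a report matches with probability $1$ if $s=\theta_b$ and with probability $1/2$ otherwise. A low type gets utility zero from the truth and cannot get more. A high type with $s=\theta_b$ gets $1/4$ from the truth and $1/4$ from any low label in its block. Any other high type gets $1/2$ from the truth and at most $1/2$ from such a label. All remaining deviations yield value zero.

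So $M$ is $0$-valid for every $D^\theta$. Its revenue, averaged over uniform $\theta$, is $5/8$.

**Indistinguishable priors.** The *view* of $M'$ consists of bidder 1's report, $N$ samples of bidder 1, and $N+1$ types of bidder 2. Draw $\theta$ and $b$ uniformly. Let $P_H$ and $P_L$ be the laws of the view under $D^\theta$ with report $(b,\theta_b)$, conditional on $\theta_b$ being high and low respectively.

For a second experiment, condition on $s=\theta_b$ being high and draw an independent uniform low label $s'$. Modify $D^\theta$ by drawing $a$ uniformly subject to $a\cdot(s+s')=0$. Under this modified prior, both $s$ and $s'$ always match. Let $P'_H$ and $P'_L$ be the laws of the view when bidder 1 reports $(b,s)$ and $(b,s')$ respectively.

We claim that
$$\mathrm{TV}(P_H,P'_H)\le\xi\quad\text{and}\quad\mathrm{TV}(P_L,P'_L)\le\xi,\qquad\text{where }\xi=\frac NB+2^{N+2-\ell}\le\frac1{24}.$$

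In either comparison, condition on $b$, the reported label, and the labels of the other blocks. These have the same law in the two experiments. Let $X$ be the $(N+1)\times\ell$ matrix whose rows are the vectors $a$. In the first experiment $X$ is uniform.

In the second experiment, $s+s'=(1,\omega)$ with $\omega$ uniform. The last $\ell-1$ columns $X'$ of $X$ are uniform and independent of $\omega$, and the first column is $X'\omega$. That column is uniform whenever $X'$ has full row rank. A union bound over combinations of rows shows that full row rank fails with probability at most $2^{N+1}2^{-(\ell-1)}$.

In both experiments, the vectors $y$ are the same function of $X$ and the conditioned variables. The samples of bidder 1 can be coupled to agree unless one of them falls in block $b$, which has probability at most $N/B$. This proves the claim.

**Revenue of $M'$.** Let $p_H$ and $p_L$ be bidder 1's expected payments under $P_H$ and $P_L$. Let $\alpha$ be the probability under $P_L$ that the outcome equals her report. IR gives $p_L\le\alpha/2$.

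Under each modified prior, type $(b,s)$ does not gain by reporting $(b,s')$. Average this constraint over the second experiment. Then apply the claim to the two payments and to the allocation probability. This gives
$$1-p_H\ge\alpha-p_L-3\xi .$$
Bidder 2 pays nothing, by IR. So the revenue of $M'$, averaged over $\theta$, is
$$\frac{p_H+p_L}2\le\frac{1-\alpha+2p_L+3\xi}2\le\frac12+\frac1{16}=\frac58-\frac1{16}.$$
Some $\theta$ therefore exhibits a gap of at least $1/16$. ∎

### A.5 Proof of Proposition 5

Let the bidder's value $t\in[1/2,1]$ satisfy $\Pr(t\ge s)=1/(2s)$ for $s\in[1/2,1]$. For one bidder and one item, a posted price is optimal among incentive compatible, IR mechanisms (Myerson, 1981). Hence $\mathrm{OPT}(D)=1/2$.

Put $h(t)=\sqrt\delta\,\mathbf 1\{t\le3/4\}$. On report $t$, allocate the item with probability $2t-1+h(t)$ and charge $t^2-\frac14+t\,h(t)$. Both quantities lie in $[0,1]$, and truthful utility is $(t-\frac12)^2\ge0$. The gain from reporting $s$ instead of $t$ is
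$$h(s)(t-s)-(t-s)^2\le\delta/4,$$
so the mechanism is $\delta$-valid. Since $\mathbb E[t^2-\frac14]=\frac12$ and $\Pr(t\le3/4)=\frac13$, its revenue is at least $\frac12+\sqrt\delta/6$. ∎
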